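\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\mean}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\tv}{\operatorname{TV}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\lr}{\leq_{\mathrm{lr}}}
\newcommand{\bottom}{\hat{0}}
\newcommand{\topp}{\hat{1}}

\begin{document}

\title{Perfect Simulation of Totally Positive Chains\\ Near the Mixing Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cloud and Huber simulate Vervaat perpetuities with an update function that
depends on the current bounds of the chain. This work asks how close their
rule is to optimal, and which other chains have such a rule. The rule is a
single Metropolis swap, and it extends to every totally positive chain on
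the line. There the chance that the bounds have not met is at most twice
their total variation distance, at every time. It also extends to the Gibbs
sampler for every multivariate totally positive density on $[0,1]^n$. If
the sampler mixes in $\tau$ sweeps, coupling from the past takes
$O(\tau\ln(n\tau))$ sweeps, with an absolute constant and no smoothness
assumption. The corresponding bound of Propp and Wilson grows with the
number of spin values, and is infinite for continuous spins. Inside Fill's
algorithm, the same swap gives exact draws in $O(\tau)$ random scan sweeps.
\end{abstract}

\section{Introduction}

The chains in this work preserve the likelihood ratio order.

\begin{definition}
For densities $f$ and $h$ on the line, write $f \lr h$ if
$f(a)h(b) \geq f(b)h(a)$ for all $a<b$. A Markov chain on an interval with
transition density $p$ is {\em totally positive} (TP$_2$) if
$p(x,\cdot) \lr p(y,\cdot)$ whenever $x \leq y$.
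\end{definition}

One example is $X_{t+1} = U_{t+1}^{1/\beta}(1+X_t)$ with iid uniforms $U_t$,
whose stationary law is the Vervaat perpetuity. Another is any
autoregression with a nonnegative coefficient and log-concave noise. In
higher dimensions, order $[0,1]^n$ by coordinates.

\begin{definition}
A positive, bounded Borel density $\pi$ on $[0,1]^n$ is
{\em multivariate totally positive} (MTP$_2$) if
$\pi(x\wedge y)\pi(x\vee y) \geq \pi(x)\pi(y)$ for all $x$ and $y$.
\end{definition}

This covers every density proportional to
$\exp(-\sum_i v_i(x_i) - \sum_{i,k} w_{ik}(x_i-x_k))$ with the $v_i$ bounded
and the $w_{ik}$ bounded and convex. Autonormal and total variation models
for image restoration have this form. One step of the Gibbs sampler for
$\pi$ will mean a {\em sweep} of $n$ single-site updates, either at sites
$1,\ldots,n$ in order (systematic scan) or at iid uniform sites (random
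scan).

For a kernel $P$, let
\[
d(t) = \sup_{x,y}\tv(P^t(x,\cdot),P^t(y,\cdot)), \qquad
\tau = \min\{t : d(t)\leq 1/2\}.
\]
Since $d$ is submultiplicative, $d(t)\leq 2^{-\lfloor t/\tau\rfloor}$.
Whenever $\tau$ appears it is assumed to be finite.

\subsection{Coalescence and mixing}

Monotone coupling from the past (cftp) runs a lower chain $m_t$ and an upper
chain $M_t$ from the least state $\bottom$ and the greatest state $\topp$.
Its cost is governed by the first time $T$ at which they agree. Propp and
Wilson~\cite{pw} proved that $\mean[T] = O(\tau\ln N)$, where $N$ is the size
of the largest totally ordered set of states. For $n$ spins with $q$ values
each, $N$ is about $nq$. For continuous spins the bound says nothing. Indeed
the usual inverse cdf update never coalesces for
$\pi(x)\propto e^{x_1x_2}$.

Updates that do coalesce on continuous spaces were built by Murdoch and
Green~\cite{mg} from minorization, by Wilson~\cite{wilson} for location and
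scale families, and by Breyer and Roberts~\cite{br} from a Metropolis ratio.
Huber~\cite{huber} used the last of these to sample the autonormal model in
$O(n\ln n)$ time for fixed parameters. Faipeur~\cite{faipeur} and
D'Alimonte and Lammers~\cite{dl} give more recent constructions for
particular continuous spin models. These analyses use quantitative features
of the model at hand. To my knowledge, none bounds $T$ in terms of $\tau$
and $n$ alone.

For the Vervaat chain, Fill and Huber~\cite{fh} used a fixed update
function. Cloud and Huber~\cite{ch} let the update depend on the current
lower bound, and reduced the number of steps from superexponential in
$\beta$ to $O(\beta\ln\beta)$. Their rule uses a special property of powers
of uniforms. The goal here is to find the general form of that rule, and to
compare it with the best possible coupling.

\begin{theorem}
\label{THM:line}
For a TP$_2$ chain and $x\leq y$, let
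$\delta_t=\tv(P^t(x,\cdot),P^t(y,\cdot))$. The bounds of
Section~\ref{SEC:new}, started from $(x,y)$, satisfy
\[
\delta_t \leq \prob(m_t\neq M_t) \leq 2\delta_t-\delta_t^2
\quad\text{for all } t.
\]
On a compact interval, $\mean[T]\leq 8\tau/3$.
\end{theorem}

The lower bound holds for every coupling, including those that look into the
future. So the rule of Cloud and Huber is within a factor of two of all of
them. The main result is the version for Gibbs samplers.

\begin{theorem}
\label{THM:gibbs}
There is an absolute constant $C$ such that for every $n\geq2$, every
MTP$_2$ density $\pi$ on $[0,1]^n$, and either scan, the bounds of
Section~\ref{SEC:new} satisfy
\[
\tau/2\leq \mean[T]\leq C\tau\ln(n\tau).
\]
Coupling from the past returns an exact draw from $\pi$ after
$O(\tau\ln(n\tau))$ sweeps on average.
\end{theorem}

Each single-site update uses at most three draws from full conditionals, two
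uniforms, and a bounded number of evaluations of $\pi$ up to a constant
factor. No cdf, minorization, or knowledge of $\tau$ is needed. Real
arithmetic is taken to be exact.

On finite spaces, Fill's algorithm~\cite{fill} avoids the factor $\ln N$ by
using the time reversal of the chain instead of waiting for coalescence.
(See~\cite{fmmr} for a general framework.) A short argument with the same
update carries this over to continuous spins.

\begin{theorem}
\label{THM:fill}
For every MTP$_2$ density $\pi$ on $[0,1]^n$, the algorithm of
Section~\ref{SEC:fill} returns an exact draw from $\pi$ after $O(\tau)$
sweeps on average. Here $\tau$ is the mixing time of the random scan, and
the constant is absolute.
\end{theorem}

Section~\ref{SEC:method} builds the update and shows that it is correct.
Section~\ref{SEC:runtime} proves the three theorems.
Section~\ref{SEC:examples} finds the coalescence time for Vervaat
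perpetuities, and shows that total positivity cannot be weakened to
monotonicity in Theorem~\ref{THM:line}.

\section{The method}
\label{SEC:method}

\subsection{Cftp with bounding updates}

As in~\cite{ch}, the way a state moves is allowed to depend on the bounds
around it.

\begin{definition}
A {\em bounding update} for $P$ has two parts. The first moves any pair
$m\leq M$ to a random pair $m'\leq M'$, with $m'\sim P(m,\cdot)$ and
$M'\sim P(M,\cdot)$, and with $m'=M'$ if $m=M$. The second takes any $x$
with $m\leq x\leq M$, the move just made by the pair, and fresh randomness.
It returns $x'$ with $m'\leq x'\leq M'$. Averaged over both parts,
$x'\sim P(x,\cdot)$.
\end{definition}

Given a bounding update, run the following procedure with $\ell=1$.
\begin{enumerate}
\item Run the pair for $\ell$ steps from $(\bottom,\topp)$, storing its moves.
\item If $m_\ell=M_\ell$, output this value.
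\item Otherwise let $Y_0$ be the output of an independent call with input
$2\ell$. Move $Y_0$ through the $\ell$ stored moves with the second part of
the update, and output $Y_\ell$.
\end{enumerate}

The next lemma is the standard argument of~\cite{pw} in this setting.

\begin{lemma}
\label{LEM:cftp}
For all $t$, $\prob(T>t)\geq d(t)$. If $\mean[T]<\infty$, the output has the
stationary law $\pi$, and the expected sum of the inputs $\ell$ is at most
$4\mean[T]$.
\end{lemma}

\begin{proof}
Suppose $Y_0$ is independent of the moves of the pair. Then $Y_t$ is a Markov
chain with kernel $P$, and $m_t\leq Y_t\leq M_t$. Applying this to two
starting states gives $d(t)\leq\prob(T>t)$.

Replace the call at depth $j$ by an exact draw from $\pi$. Line 2 returns the
value that line 3 would have returned, so the modified output has law $\pi$.
The two procedures agree unless depth $j$ is reached, and the chance of that
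tends to $0$.

A call with input $2^{j+1}$ is made only if the call with input $2^j$ fails.
The expected sum of the inputs is therefore at most
\[
1+\sum_{j\geq0}2^{j+1}\prob(T>2^j)\leq 1+4\sum_{t\geq1}\prob(T>t)
\leq4\mean[T]. \qedhere
\]
\end{proof}

\subsection{The earlier method}
\label{SEC:earlier}

The Vervaat chain has transition density
$p(x,z)=\beta z^{\beta-1}(1+x)^{-\beta}$ on $0<z\leq1+x$. Let
$f=p(m,\cdot)$ and $h=p(M,\cdot)$. The rule of~\cite{ch} draws $U\sim f$ and
$V\sim h$ independently. If $V\leq1+m$ then both bounds move to $U$.
Otherwise they move to $U$ and $V$. Now observe that
\begin{equation}
\label{EQN:ratio}
\rho=\frac{f(V)h(U)}{f(U)h(V)}
\end{equation}
equals $1$ when $V\leq 1+m$, and $0$ otherwise. This is the Metropolis ratio
for exchanging the two draws. It makes sense for any two densities, and it
does not involve their normalizing constants.

\subsection{The new method}
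\label{SEC:new}

Let $f\lr h$. The {\em swap step} is as follows.
\begin{enumerate}
\item Draw $U\sim f$ and $V\sim h$ independently, and compute $\rho$
from~\eqref{EQN:ratio}.
\item With probability $\min\{1,\rho\}$, {\em merge} by setting $m'=M'=V$.
\item Otherwise set $m'=U$ and $M'=V$.
\end{enumerate}
Say that the upper chain {\em leads} in this version, and that the lower
chain leads if the merged value is $U$ instead. The acceptance ratio is the
one in the catalytic coupler of Breyer and Roberts~\cite{br}.

\begin{lemma}
\label{LEM:swap}
The two versions give the same law to $(m',M')$. In both, $m'\sim f$,
$M'\sim h$, and $m'\leq M'$. Off the diagonal, $(m',M')$ has density
\begin{equation}
\label{EQN:det}
f(a)h(b)-f(b)h(a), \qquad a<b.
\end{equation}
\end{lemma}

\begin{proof}
On the event of a merge, $(U,V)$ has density $\min\{f(a)h(b),f(b)h(a)\}$.
This is symmetric, so the two versions agree in law. In one of them $M'=V$,
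and in the other $m'=U$, which gives both marginals. Without a merge the
density is $(f(a)h(b)-f(b)h(a))^+$. By $f\lr h$, this is~\eqref{EQN:det} for
$a<b$ and zero for $a>b$.
\end{proof}

The harder part is to fit a third chain between the two bounds. Let $g$ be a
density with $f\lr g$ and $g\lr h$. For points $z_1<z_2<z_3$, write
$[ijk]=f(z_i)g(z_j)h(z_k)$, and set
\begin{gather*}
S_1=[213]-[312],\qquad S_2=[123]-[321],\qquad S_3=[132]-[231],\\
L=[213]+[312]-[132]-[321],\qquad R=[132]+[231]-[213]-[321].
\end{gather*}
Write $L^\pm=\max\{\pm L,0\}$, and likewise $R^\pm$. The {\em insertion step}
is as follows.
\begin{enumerate}
\item If $m'=M'$, set $x'=m'$ and stop. Otherwise draw $W\sim g$, and sort
$m',M',W$ as $z_1<z_2<z_3$.
\item If $W=z_1$, set $x'=z_2$ with probability $R^-/S_1$, and $x'=z_3$
otherwise.
\item If $W=z_3$, set $x'=z_2$ with probability $L^-/S_3$, and $x'=z_1$
otherwise.
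\item If $W=z_2$, set $x'=z_1$ with probability $L^+/S_2$, $x'=z_3$ with
probability $R^+/S_2$, and $x'=z_2$ otherwise.
\end{enumerate}
Again all normalizing constants cancel, and $m'\leq x'\leq M'$ in every case.

\begin{lemma}
\label{LEM:insert}
The insertion step is almost surely well defined, and $x'\sim g$.
\end{lemma}

\begin{proof}
By the three likelihood ratio inequalities, exchanging two entries of a
bracket that are out of order cannot decrease it. Hence
\begin{equation}
\label{EQN:order}
[321]\leq\min\{[231],[312]\},\qquad
\max\{[231],[312]\}\leq\min\{[132],[213]\},
\end{equation}
and $e=[123]$ is the largest bracket. One more inequality is needed:
\begin{equation}
\label{EQN:extra}
[231]+[312]\leq[123]+[321].
\end{equation}
This is clear if $e=0$. Otherwise note that $e[231][312]=[132][213][321]$,
since each side is the product of all nine values of $f,g,h$. Thus
$[231][312]\leq e[321]$, and
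\[
0\leq(e-[231])(e-[312])\leq e\,(e-[231]-[312]+[321]).
\]

By~\eqref{EQN:order}, the $S_j$ are nonnegative, and so are
\begin{align*}
S_3+L&=([213]-[231])+([312]-[321]),\\
S_1+R&=([132]-[312])+([231]-[321]),\\
S_2-L&=([123]-[213])+([132]-[312]),\\
S_2-R&=([123]-[132])+([213]-[231]).
\end{align*}
Inequality~\eqref{EQN:extra} says that $L+R\leq S_2$. Therefore
$L^-\leq S_3$, $R^-\leq S_1$, and $L^++R^+\leq S_2$, so the stated
probabilities are valid.

For the law of $x'$, let the upper chain lead, and draw $W$ whether or not
it is used. Ties among $U,W,V$ have probability zero. Condition on the set
$\{U,W,V\}=\{z_1,z_2,z_3\}$. The outcome $(U,W,V)=(z_i,z_j,z_k)$ then has
weight $[ijk]$. For $i<k$, this outcome merges at $z_k$ with weight $[kji]$,
and fails to merge with weight $[ijk]-[kji]=S_j$. In particular, a zero
denominator is almost surely never met. The reversed outcome
$(z_k,z_j,z_i)$ always merges, at $z_i$. So $x'=z_1$ has total weight
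\[
[321]+[231]+(S_3-L^-)+L^+=[213]+[312],
\]
and $x'=z_3$ has total weight
\[
[321]+[312]+(S_1-R^-)+R^+=[132]+[231].
\]
These are the weights of $W=z_1$ and $W=z_3$. Hence $x'$ and $W$ have the
same conditional law.
\end{proof}

For a TP$_2$ chain, take $f,g,h$ to be the transition densities from $m,x,M$.
For a Gibbs update at site $i$, take them to be the full conditionals at $i$
given the other coordinates of $m,x,M$. These are ordered as required because
$\pi$ is MTP$_2$. When $f=h$ the swap always merges. So in both cases the
swap and insertion steps form a bounding update. For a sweep, use the same
sites in all chains and store every single-site move.

\section{The run time}
\label{SEC:runtime}

\subsection{Chains on the line}

\begin{lemma}
\label{LEM:sign}
If $X$ and $Y$ are independent real random variables whose laws are at total
variation distance $\delta$, then $\mean[\sgn(Y-X)]\leq2\delta-\delta^2$.
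\end{lemma}

\begin{proof}
The two laws share a component of mass $1-\delta$. With probability
$(1-\delta)^2$ both variables are drawn from it, and on that event the sign
has mean zero.
\end{proof}

The following identity is familiar for one-dimensional diffusions from the
determinant of Karlin and McGregor~\cite{km}. With the swap step it needs no
continuity of paths.

\begin{lemma}
\label{LEM:identity}
Let $X_t$ and $Y_t$ be independent copies of a TP$_2$ chain, started from
$x\leq y$. Then the bounds started from $(x,y)$ satisfy
\[
\prob(m_t\neq M_t)=\mean[\sgn(Y_t-X_t)].
\]
\end{lemma}

\begin{proof}
Let $\psi$ be bounded with $\psi(a,b)=-\psi(b,a)$, so that $\psi$ vanishes on
the diagonal. By~\eqref{EQN:det},
\[
\mean[\psi(m',M')\mid m,M]=\iint\psi(a,b)\,p(m,a)\,p(M,b)\,da\,db .
\]
The right side is one step of two independent chains applied to $\psi$. It is
again a bounded antisymmetric function of $(m,M)$. Induction gives
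$\mean[\psi(m_t,M_t)]=\mean[\psi(X_t,Y_t)]$. Take $\psi(a,b)=\sgn(b-a)$.
\end{proof}

Lemmas~\ref{LEM:sign} and~\ref{LEM:identity} give the upper bound in
Theorem~\ref{THM:line}, and the lower bound is the coupling inequality. On a
compact interval,
\[
\mean[T]\leq\sum_{t\geq0}(2d(t)-d(t)^2)
\leq\tau\sum_{k\geq0}(2\cdot2^{-k}-4^{-k})=8\tau/3,
\]
which finishes the proof.

\subsection{Gibbs samplers}

Cut the range of a coordinate into $K$ cells of equal probability under
$\pi$. The counting argument of~\cite{pw} controls the chance that the two
bounds land in different cells. Values that do not merge come from
independent draws, so they are likely to share a cell only if a full
conditional is concentrated. The main task is to show that, for an MTP$_2$
density, the mixing time limits such concentration. This is done first for
two coordinates, and then for all of them.

Throughout, $X\sim\pi$. Let $G_i$ be the cdf of $X_i$, which is continuous and
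strictly increasing, and let $A_i=G_i(X_i)$, which is uniform. Fix a site $i$
and an integer $K\geq1$, and define the cells
$I_j=G_i^{-1}(((j-1)/K,\,j/K])$ for $j=1,\ldots,K$. (Add $0$ to $I_1$.)

\begin{lemma}
\label{LEM:roc}
If $f\lr h$ have cdfs $F$ and $H$, then for every $b$,
\[
\tv(f,h)\min\{F(b),1-F(b)\}\leq F(b)-H(b).
\]
\end{lemma}

\begin{proof}
The set $\{f>h\}$ lies to the left of $\{f<h\}$. So $F\geq H$, and
$\tv(f,h)=F(c)-H(c)$ for some $c$. Suppose $b\leq c$. Integrating
$f(u)h(v)\geq f(v)h(u)$ over $u\leq b<v\leq c$ gives
$F(b)H(c)\geq F(c)H(b)$. Hence
\[
F(b)(F(c)-H(c))\leq F(c)(F(b)-H(b))\leq F(b)-H(b).
\]
If $b>c$, integrate over $c<u\leq b<v$ instead. This gives
$(1-F(c))(1-H(b))\geq(1-F(b))(1-H(c))$, and so
\[
(1-F(b))(F(c)-H(c))\leq(1-F(c))(F(b)-H(b)).\qedhere
\]
\end{proof}

Two coordinates that track each other too closely form a bottleneck for the
sampler. The next lemma makes this precise.

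\begin{lemma}
\label{LEM:cross}
For $k\neq i$ and $0<a<1$,
\[
\prob(A_i\leq a<A_k)=\prob(A_k\leq a<A_i)\geq\frac{a(1-a)}{4\tau}.
\]
\end{lemma}

\begin{proof}
The two probabilities are equal because $A_i$ and $A_k$ have the same law.
Call their value $\theta$. Run the sampler in stationarity for $\tau$ sweeps.
Let $\gamma$ be the chance that it starts in $B=\{A_i>a\}$ and ends outside
$B$. By stationarity, this is also the chance that it starts outside $B$ and
ends in $B$. Thus
\[
\frac{\gamma}{1-a}+\frac{\gamma}{a}
=1-\prob(\text{end in }B\mid\text{start in }B)
+\prob(\text{end in }B\mid\text{start outside }B)\geq\frac12,
\]
that is, $\gamma\geq a(1-a)/2$.

The chain can leave $B$ only at an update of site $i$, and such an update does
not change $A_k$. So either $A_k\leq a<A_i$ just before it, or $A_i\leq a<A_k$
just after it. Each of these events has probability $\theta$. The expected
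number of updates of site $i$ is $\tau$, so $\gamma\leq2\tau\theta$.
\end{proof}

\begin{lemma}
\label{LEM:length}
For $k\neq i$, let $\nu_j$ be the density of $X_k$ given $X_i\in I_j$. Then
\[
\sum_{j=1}^{K-1}\tv(\nu_j,\nu_{j+1})\leq12(\tau K)^{2/3}.
\]
\end{lemma}

\begin{proof}
Marginals of an MTP$_2$ density are MTP$_2$~\cite{kr}. Integrating the density
of $(X_i,X_k)$ over two cells shows that $\nu_j\lr\nu_{j+1}$. In particular,
$F_j(b)=\prob(A_k\leq b\mid X_i\in I_j)$ is nonincreasing in $j$.

Fix $\delta>0$ and put $\eta=\delta/(8\tau)$. Suppose that $a=j/K$ lies in
$[\delta,1-\delta]$. Both probabilities in Lemma~\ref{LEM:cross} are then at
least $\eta$. By monotonicity in $j$ and the uniformity of $A_k$,
\begin{align*}
F_j(b)&\geq\prob(A_k\leq b\mid A_i>a)\geq\prob(A_k\leq b,\ A_i>a)
 \geq\eta-|b-a|,\\
1-F_j(b)&\geq\prob(A_k>b\mid A_i\leq a)\geq\prob(A_k>b,\ A_i\leq a)
 \geq\eta-|b-a|.
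\end{align*}
Apply Lemma~\ref{LEM:roc} at $G_k^{-1}(b)$, and integrate over $b\in[0,1]$.
Since $[a-\eta,a+\eta]\subseteq[0,1]$, this gives
\[
\eta^2\tv(\nu_j,\nu_{j+1})\leq\int_0^1(F_j(b)-F_{j+1}(b))\,db.
\]
The right sides are nonnegative and sum to at most $1$ over all $j$. At most
$2\delta K$ values of $j$ have $j/K\notin[\delta,1-\delta]$, and each of them
contributes at most $1$ to the sum in the lemma. The total is at most
$2\delta K+64\tau^2/\delta^2$. Take $\delta=4(\tau^2/K)^{1/3}$.
\end{proof}

Passing from one conditioning coordinate to all of them takes a subadditivity
property of total variation. The proof reduces to binary spins by exchanging
coordinates between two replicas, a device used by van den Berg~\cite{vdb}
and Sheffield~\cite{sheffield}. It then applies Holley's
theorem~\cite{holley}, which states the following. Suppose that positive
probability weights $w,\tilde w$ on the subsets of a finite set satisfy
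$w(S\cup S')\tilde w(S\cap S')\geq w(S)\tilde w(S')$ for all $S,S'$. Then
there is a coupling of $S\sim w$ and $\tilde S\sim\tilde w$ with
$\tilde S\subseteq S$.

\begin{lemma}
\label{LEM:subadd}
Let $\mu,\mu'$ be positive densities on a cube with
$\mu(x\wedge y)\mu'(x\vee y)\geq\mu(x)\mu'(y)$ for all $x,y$. Let
$\mu^{(k)},\mu'^{(k)}$ be their one-dimensional marginals. Then
\[
\tv(\mu,\mu')\leq2\sum_k\tv(\mu^{(k)},\mu'^{(k)}).
\]
\end{lemma}

\begin{proof}
Draw $Y\sim\mu$ and $Y'\sim\mu'$ independently, and condition on
$a=Y\wedge Y'$ and $b=Y\vee Y'$. Almost surely $a_k<b_k$ for every $k$. For a
set $S$ of coordinates, let $c_S$ equal $b$ on $S$ and $a$ elsewhere. With
$S=\{k:Y'_k>Y_k\}$, it holds that $Y'=c_S$ and $Y=c_{S^c}$. The conditional
laws of $S$ and $S^c$ are proportional to
\[
w(S)=\mu(c_{S^c})\mu'(c_S),\qquad \tilde w(S)=\mu(c_S)\mu'(c_{S^c}).
\]
Holley's condition is the product of the two inequalities
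\begin{align*}
\mu(c_{S\cap S'})\mu'(c_{S\cup S'})&\geq\mu(c_{S'})\mu'(c_S),\\
\mu(c_{S^c\cap S'^c})\mu'(c_{S^c\cup S'^c})&\geq\mu(c_{S^c})\mu'(c_{S'^c}).
\end{align*}
Under the resulting coupling, the chance that $S\neq\tilde S$ is at most
\[
\mean[|S|-|\tilde S|\mid a,b]=\sum_k\mean[\sgn(Y'_k-Y_k)\mid a,b].
\]
This bounds the distance between the conditional laws of $Y$ and $Y'$.
Average over $(a,b)$, and apply Lemma~\ref{LEM:sign} to each term.
\end{proof}

Write $x_{-i}$ for the coordinates of $x$ other than $i$, and let $q_j(x)$ be
the mass of $I_j$ under the full conditional at site $i$ given $x_{-i}$.

\begin{lemma}
\label{LEM:spread}
For $X\sim\pi$, \ $\mean[\max_jq_j(X)]\leq48\,n\,(\tau^2/K)^{1/3}$.
\end{lemma}

\begin{proof}
Let $\mu_j$ be the density of $X_{-i}$ given $X_i\in I_j$. By Bayes' rule,
$Kq_j$ is the ratio of $\mu_j$ to the density of $X_{-i}$. Hence
\[
\mean|q_{j+1}(X)-q_j(X)|=\frac2K\tv(\mu_j,\mu_{j+1}).
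\]
Integrating the MTP$_2$ inequality over $I_j\times I_{j+1}$ shows that
$\mu_j$ and $\mu_{j+1}$ satisfy the hypothesis of Lemma~\ref{LEM:subadd}.
Their marginals are the densities of Lemma~\ref{LEM:length}, one pair for
each $k\neq i$. Since $\min_jq_j\leq1/K$,
\[
\mean[\max_jq_j(X)]\leq\frac1K+\sum_{j=1}^{K-1}\mean|q_{j+1}(X)-q_j(X)|
\leq\frac1K+\frac4K(n-1)\cdot12(\tau K)^{2/3}.\qedhere
\]
\end{proof}

\begin{lemma}
\label{LEM:single}
Any single-site update made after the first $t$ sweeps fails to merge with
probability at most $33\,(n^3\tau^2d(t))^{1/4}$.
\end{lemma}

\begin{proof}
Let $\epsilon=d(t)$, and condition on the site $i$ being updated, which is
independent of the current bounds. Each bound on its own is a Gibbs sampler,
and further updates cannot increase total variation. So both before and after
this update, the laws of the two bounds are within $\epsilon$ of each other
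and of $\pi$.

Let $J(s)$ be the index of the cell containing $s$. Since $m_i'\leq M_i'$, the
chance that the new values lie in different cells is at most
\[
\mean[J(M'_i)-J(m'_i)]\leq(K-1)\epsilon.
\]
If they lie in the same cell without merging, then the independent draws $U$
and $V$ lie in the same cell. That has probability
\[
\mean\Big[\sum_jq_j(m)q_j(M)\Big]\leq\mean[\max_jq_j(m)]
\leq\epsilon+48\,n\,(\tau^2/K)^{1/3}
\]
by Lemma~\ref{LEM:spread}. The total is at most
$K\epsilon+48n(\tau^2/K)^{1/3}$, for every $K$. If $\epsilon=0$, let
$K\to\infty$. Otherwise take $K=\lceil8(n^3\tau^2/\epsilon^3)^{1/4}\rceil$.
The two terms are then at most $9$ and $24$ times $(n^3\tau^2\epsilon)^{1/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:gibbs}]
Suppose that during some stretch of sweeps every site is updated, and every
update merges. Then the bounds agree at the end of the stretch. For the
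systematic scan this gives
\begin{equation}
\label{EQN:tail}
\prob(T>t+1)\leq33\,(n^7\tau^2d(t))^{1/4}.
\end{equation}
For the random scan, a given site is missed by $t$ sweeps with probability at
most $e^{-t}$, so
\[
\prob(T>2t)\leq ne^{-t}+33\,t\,(n^7\tau^2d(t))^{1/4}.
\]
Now use $d(t)\leq2^{-\lfloor t/\tau\rfloor}$. There is an absolute constant
$C_1$ such that for $t\geq C_1\tau\ln(n\tau)$, both right sides are at most
$e^{-t/(C_1\tau)}$. Summing over $t$ gives $\mean[T]=O(\tau\ln(n\tau))$.
Lemma~\ref{LEM:cftp} gives exactness and the cost of cftp. It also gives
$\mean[T]\geq\sum_{t<\tau}d(t)\geq\tau/2$.
\end{proof}

When $d(t)\leq n^{O(1)}e^{-ct}$ for a fixed $c>0$, these tail bounds give
$\mean[T]=O(\ln n)$ sweeps, so no extra logarithm appears.

The theorem also applies to positive MTP$_2$ laws on $\{1,\ldots,q\}^n$.
Replace each spin value by an interval, and make the density constant on the
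resulting boxes. For the systematic scan this leaves $d(t)$ unchanged. The
factor $\ln(nq)$ of Propp and Wilson then becomes $\ln(n\tau)$, however large
$q$ is. I do not know whether $\ln(n\tau)$ can be replaced by $\ln n$ in
Theorem~\ref{THM:gibbs}.

\subsection{An interruptible version}
\label{SEC:fill}

When the lower chain leads, the upper chain can be run along a lower path that
has been drawn in advance. This is what Fill's algorithm~\cite{fill} requires.
The swap also has a positive chance of merging at the endpoint $0$, even
though $0$ is not an atom. Start the following procedure with $t=2$.
\begin{enumerate}
\item From $\bottom$, update sites $n,n-1,\ldots,1$ in that order. Call the
result $X_t$.
\item Continue for $t$ random scan sweeps. Read this path backwards, with its
sites and intermediate states, as a path from $X_0$ to $X_t$.
\item Run an upper chain from $M_0=\topp$ along this path by swap steps in
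which the lower chain leads. At each update, $U$ is the value taken by the
path, and $V$ is drawn afresh.
\item From $(X_t,M_t)$, make swap steps at sites $1,\ldots,n$, with the lower
chain leading and $U=0$ each time. If all $n$ of them merge, output $X_0$.
Otherwise double $t$ and start over with new randomness.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{THM:fill}]
For a state $x$, let $x^{(i)}=(0,\ldots,0,x_{i+1},\ldots,x_n)$, so that
$x^{(0)}=x$ and $x^{(n)}=\bottom$. Let $Z_i(x)$ be the integral of $\pi$ along
the line through $x^{(i)}$ in direction $i$, and put
\[
r(x)=\frac1{\pi(\bottom)}\prod_{i=1}^n\frac{\pi(x^{(i)})}{Z_i(x)}.
\]
Line 1 produces the density $\prod_i\pi(x^{(i-1)})/Z_i(x)=\pi(x)r(x)$. By
reversibility, the path of line 2 has the law of a stationary path weighted by
$r(X_t)$.

When $U=0$ the ratio $\rho$ is at most $1$. So the chance of a merge is
\[
\int h(v)\frac{f(v)h(0)}{f(0)h(v)}\,dv=\frac{h(0)}{f(0)}.
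\]
Multiplying over the sites, line 4 accepts with probability $r(M_t)/r(X_t)$.
Writing $\mean_{\rm st}$ for expectation with an unweighted stationary path,
\[
\prob(\text{accept},\ X_0\in B)
=\mean_{\rm st}[\mathbf 1(X_0\in B)\,r(M_t)]=\pi(B)\,(P^tr)(\topp).
\]
The last step holds because, given any value of $X_0$, the upper chain is a
Gibbs sampler started at $\topp$ (Lemma~\ref{LEM:swap}). Hence the output has
law $\pi$, independently of the number of rounds.

Let $t=2s$ and $u=P^sr$. By reversibility, $u$ is the density with respect to
$\pi$ of the law reached in $s$ sweeps from $r\pi$. So
$\int(1-u)^+\,d\pi\leq d(s)$. The chance that the round fails is
\[
1-(P^su)(\topp)\leq\int(1-u)^+\,dP^s(\topp,\cdot)\leq2d(s),
\]
since $0\leq(1-u)^+\leq1$. A round costs $O(t)$ sweeps, and
$\sum_{j\geq0}2^jd(2^j)=O(\tau)$. This proves the bound.
\end{proof}

\section{Examples}
\label{SEC:examples}

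\subsection{Vervaat perpetuities}

Cloud and Huber start their bounds at $0$ and at a point of order $\beta$, and
show that about $2\beta\ln\beta$ steps suffice for them to meet.
Theorem~\ref{THM:line} gives the true constant, and shows that no coupling of
these two chains improves on it.

\begin{lemma}
Start the bounds for the Vervaat chain at $(0,y)$, where $y/\beta$ stays in a
compact subset of $(0,\infty)$. Let $T$ be their meeting time. Then
$(T-\frac12\beta\ln\beta)/\beta$ is tight as $\beta\to\infty$.
\end{lemma}

\begin{proof}
Let $X_t$ and $Y_t$ be copies of the chain from $0$ and $y$. Put
$\lambda=\beta/(\beta+1)$ and
$t=\lfloor(\beta+1)(\frac12\ln\beta+c)\rfloor$ for a fixed real $c$. Then
$\lambda^t\sim e^{-c}\beta^{-1/2}$, and
$\mean[Y_t]-\mean[X_t]=y\lambda^t$.

Both chains have mean $O(\beta)$ at all times, and for each of them
\[
\var(X_{s+1})=\frac{\beta}{\beta+2}\var(X_s)
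+\frac{\beta\,(1+\mean[X_s])^2}{(\beta+2)(\beta+1)^2}.
\]
So both variances are $O(\beta)$. Chebyshev's inequality gives
$\liminf\delta_t\geq1-O(e^{2c})$.

In the other direction, $P^t$ is TP$_2$ because compositions of TP$_2$ kernels
are TP$_2$~\cite{karlin}. Integrating Lemma~\ref{LEM:roc} over $b$ gives
\[
\delta_t\inf_a\mean|X_t-a|\leq y\lambda^t.
\]
The stationary variable $Z$ is infinitely divisible, with L\'evy density
$\beta/z$ on $(0,1)$~\cite{vervaat}, and so has variance $\beta/2$. By the
central limit theorem, $\inf_a\mean|Z-a|\geq\sqrt\beta/2$ for large $\beta$.
Using the same multipliers couples $X_t$ to $Z$ with
$\mean|Z-X_t|=\beta\lambda^t$. So for $c\geq2$,
$\limsup\delta_t=O(e^{-c})$. Now apply Theorem~\ref{THM:line}.
\end{proof}

The choice of leader does not affect $T$, but it matters for dominated cftp.
In the arXiv version of~\cite{ch}, the lower chain leads, while the dominating
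chain $D$ is tied only to the uniform that generates $V$. The lower chain is
then a Vervaat chain independent of $D$, and over a long enough block it rises
above $D$ with positive probability. So the domination claimed there fails.
Letting the upper chain lead restores it. In that version $M'=V$ always, so
the construction of $D$ keeps $M\leq D$, and the insertion step keeps every
other chain below $M$.

\subsection{Two counterexamples}

For the Vervaat chain, the swap step can be realized by a fixed update
function. Send $x$ to the largest point below $1+x$ of a Poisson process with
intensity $\beta\,dz/z$. In general, the dependence on the bounds that Cloud
and Huber introduced is necessary to obtain the law~\eqref{EQN:det}. Consider
the TP$_2$ matrix
\[
\begin{pmatrix}1/2&1/2&0\\1/3&1/3&1/3\\0&1/2&1/2\end{pmatrix},
\]
and suppose that one monotone random map $\phi$ gave~\eqref{EQN:det} for all
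three pairs of states. The events $\{\phi(1)=1,\phi(2)=3\}$ and
$\{\phi(2)=1,\phi(3)=3\}$ would be disjoint, each of probability $1/6$. Both
imply $\{\phi(1)=1,\phi(3)=3\}$, which would have probability only $1/4$.

The last example shows that Theorem~\ref{THM:line} has no analogue for chains
that are merely monotone. Call a coupling {\em stepwise} if each chain moves
according to $P$ given the past of both. Every bounding update gives such a
coupling.

\begin{lemma}
For each prime $q\geq13$, there is a chain on a finite totally ordered set,
with a monotone update function and $\tau\leq4$, such that every stepwise
coupling from $\bottom$ and $\topp$ has $\mean[T]\geq q/2$.
\end{lemma}

\begin{proof}
On $\Lambda=(\mathbb Z/q)^2$, let the kernel $Q$ send $(a,b)$ to $(c,ac+b)$
with $c$ uniform. Distinct lines share at most one point. So in any coupling,
two distinct states meet in one step with probability at most $1/q$. Two steps
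lead to $(c',c(c'+a)+b)$, whose second entry is uniform unless $c'=-a$. Hence
the function $d$ for $Q$ satisfies $d_Q(2)\leq2/q$ and $d_Q(4)\leq4/q^2$.

Fix any total order on $\Lambda$, and order all products lexicographically.
Let
\[
C_1=\{0\}\times\Lambda,\qquad
C_{k+1}=\{1,\ldots,(q^2+1)|C_k|\}\times\Lambda.
\]
Call the $\Lambda$ part of an element its label. The state space is
$C_1\times\cdots\times C_q$. In one step, $x_1'$ is the least element of
$C_1$. For $k<q$, the integer part of $x'_{k+1}$ is the rank of $x_k$ in $C_k$
plus $\xi_k$, where $\xi_k$ is uniform on $\{1,\ldots,q^2|C_k|\}$. Its label is
one step of $Q$ from the label of $x_k$. All of these choices are independent.
Using the same choices for all states gives a monotone update. Indeed, a first
difference in position $k<q$ becomes a first difference of the same sign in
position $k+1$, and one in position $q$ disappears.

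At time $4$ the labels are independent. The first four have laws that do not
depend on the starting state, and the others have taken four steps of $Q$. So
the label vectors from two starting states are within $4/q$ in total
variation. Given the labels and the state at time $3$, the integer parts are
within $1/q$ of the law of $(\xi_k)$. Therefore $d(4)\leq6/q\leq1/2$.

The states $\bottom$ and $\topp$ have different labels in position $1$. For
$t<q$, those labels have moved to position $t+1$ at time $t$, by steps of $Q$.
In a stepwise coupling they have met by then with probability at most $t/q$.
Hence $\mean[T]\geq\sum_{t<q}(1-t/q)\geq q/2$.
\end{proof}

\end{document}
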